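# Generalizing a trial by calibration weighting: a direct proof of double robustness and local efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented calibration weighting estimator of Lee et al. (2023) combines a randomized trial with an observational sample to estimate a population average treatment effect. We give an elementary proof that it is doubly robust and locally efficient. Comparing the entropy of the calibration weights with that of one explicit feasible vector shows that the weights exist and are within Hellinger distance $O_p(N^{-1/2})$ of their population counterparts. The theorem follows without estimating a Lagrange multiplier and without M-estimation or empirical process theory. We also derive the efficiency bound and show what the theorem requires of the outcome models.

## 1 Introduction

A randomized controlled trial (RCT) identifies the effect of a treatment among its participants, who may differ from the patients for whom the treatment is meant. When an observational study (OS) records the covariates of those patients, the trial can be reweighted to resemble them. The weights may come from a fitted model for trial participation (Cole and Stuart, 2010; Dahabreh et al., 2019), or they may be chosen to match covariate moments (Deville and Särndal, 1992; Hainmueller, 2012). Lee et al. (2023) combine maximum entropy weights of the second kind with outcome regressions. Their main result, Theorem 3, says that this augmented calibration weighting (ACW) estimator is consistent when one of two working models is correct, and efficient when both are.

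The proofs we know for results of this type go through the dual problem (Zhao and Percival, 2017; Chen et al., 2023; Lee et al., 2023; Roma et al., 2026). One shows that the Lagrange multiplier exists, converges, and converges at the root-$N$ rate. One then expands the estimator in the multiplier and controls the remainder uniformly near its limit.

We replace these steps with one comparison in the primal problem. On the set of balancing weights, negative entropy differs by a constant from the Kullback–Leibler divergence to any loglinear reference weights. The calibration weights are therefore at least as close to the reference as any other balancing weights, and a close competitor can be written down explicitly. The same bound serves for a correct and for a misspecified sampling score model. After that we need only the law of large numbers, the central limit theorem, the mean value theorem, and the Cauchy–Schwarz and Chebyshev inequalities.

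One point of interpretation is needed. The outcome hypothesis printed in Theorem 3 of Lee et al. is linearity of the conditional treatment effect, whereas their proof uses correctness of the fitted outcome models. Linearity alone does not suffice (Section 5). We prove the theorem in the sense in which they use it, and we obtain the exact variance when only the difference of the two outcome models is correct. All proofs are in the supplementary material at the end.

## 2 Basic Setup

### 2.1 Notation: treatment effect and the two samples

Let $X$ be the covariates, $A\in\{0,1\}$ the treatment, $Y$ the outcome, and $Y(0),Y(1)$ the potential outcomes. Put $\tau(X)=E\{Y(1)-Y(0)\mid X\}$. The estimand is $\tau_0=E\{\tau(X)\}$.

The indicators $\delta$ and $\tilde\delta$ mark membership of the RCT and the OS. As in the proofs of Lee et al., the $N$ population units are independent and identically distributed, and $\delta\tilde\delta=0$. We observe $(X,A,Y)$ for the $n$ units in the RCT and $X$ for the $m$ units in the OS. The design weight $d=1/P(\tilde\delta=1\mid X)<\infty$ and the randomization probability $\pi_A=P(A=1\mid X,\delta=1)$ are known. The sampling score $\pi_\delta=P(\delta=1\mid X)$ and the size $N$ are unknown. Limits are taken as $N\to\infty$.

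Write $\mu_a(X)$ and $\sigma_a^2(X)$ for the mean and variance of $Y$ given $(X,A=a,\delta=1)$, and put
$$
H=\frac{A}{\pi_A}-\frac{1-A}{1-\pi_A}.
$$
Let $\mathbb P_N$ denote the average over all $N$ units, and let $\widetilde Pf=\mathbb P_N(\tilde\delta d f)/\mathbb P_N(\tilde\delta d)$ be the design-weighted OS mean. Sums over $i$ run over the RCT.

### 2.2 Identification assumptions

The following collects Assumptions 1–3 of Lee et al.

**Assumption 1 (Identification).** In the RCT, $Y=Y(A)$, the treatment is independent of $\{Y(0),Y(1)\}$ given $X$, and $0<\pi_A<1$. Moreover, $E\{Y(1)-Y(0)\mid X,\delta=1\}=\tau(X)$ and $\pi_\delta>0$ almost surely.

It gives $\tau=\mu_1-\mu_0$. We also use the fact that, for any functions $f_0,f_1$ of $X$,
$$
E(Hf_A\mid X,\delta=1)=f_1-f_0. \tag{1}
$$

### 2.3 Existing estimators

Let $g(X)$ be a fixed vector of functions to be balanced, and put $G=(1,g^\top)^\top$. After deleting redundant components, we may assume that no nontrivial linear combination of $G$ vanishes almost surely. The calibration weights $\hat q_i$ solve
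$$
\min_{q}\ \sum_i q_i\log q_i\quad\text{subject to}\quad q_i\ge0,\qquad \sum_i q_iG_i=\widetilde PG. \tag{2}
$$
If (2) is infeasible, set $\hat q_i=1/n$. Write $\widehat Qf=\sum_i\hat q_if_i$, where $f_i=f(X_i,A_i,Y_i)$. The calibration weighting estimator is $\hat\tau^{\rm CW}=\widehat Q(HY)$.

Given working models $\mu_a(X;\beta)$ and an estimator $\hat\beta$, the ACW estimator is $\hat\tau^{\rm ACW}=T(\hat\beta)$, where
$$
T(\beta)=\widehat Q\big[H\{Y-\mu_A(X;\beta)\}\big]+\widetilde P\{\mu_1(X;\beta)-\mu_0(X;\beta)\}.
$$

## 3 Calibration Weights

**Assumption 2 (Loglinear sampling score).** $\log\pi_\delta$ is a linear combination of the components of $G$.

Whether or not Assumption 2 holds, we compare the calibration weights with the loglinear weights that achieve balance in the population.

**Condition 1.** Some $w=\exp(\lambda^\top G)$ satisfies $E(\delta wG)=E(G)$, and $\delta w\|G\|$ and $\tilde\delta d\|G\|$ have finite second moments.

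Under Assumption 2 we have $w=1/\pi_\delta$. Section S2 shows that $w$ is unique, and that it always exists when $g$ is bounded. Define
$$
r_i=w(X_i)/N,\qquad Qf=\sum_i r_if_i=\mathbb P_N(\delta wf).
$$

**Lemma 1 (Distance to the population weights).** *Under Assumption 1 and Condition 1, problem (2) is feasible with probability tending to one, and*
$$
\sum_i\big(\sqrt{\hat q_i}-\sqrt{r_i}\big)^2=O_p(N^{-1}).
$$

The weights $\hat q_i$ depend on neither treatments nor outcomes. Lemma 1 therefore lets us replace $\widehat Q$ by the ordinary average $Q$, at no first-order cost for conditionally centered functions.

**Lemma 2 (Replacing the weights).** *Under the same conditions, let $f=f(X,A,Y)$ satisfy $E\{\delta(1+w)f^2\}<\infty$.*

*(i) $\widehat Qf\to E(\delta wf)$ in probability.*

*(ii) If $E(f\mid X,\delta=1)=0$, then $\widehat Qf=Qf+o_p(N^{-1/2})$.*

## 4 Semiparametric Efficiency

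### 4.1 Augmented calibration weighting estimator

Put $\xi=H\{Y-\mu_A(X)\}$ and define
$$
\phi=\frac{\delta\xi}{\pi_\delta}+\tilde\delta d(\tau-\tau_0),\qquad
V_{\rm eff}=E(\phi^2)=E\left\{\frac1{\pi_\delta}\left(\frac{\sigma_1^2}{\pi_A}+\frac{\sigma_0^2}{1-\pi_A}\right)+d(\tau-\tau_0)^2\right\}.
$$
The next statement is Theorem 2 of Lee et al.

**Theorem 1 (Efficiency bound).** *Suppose that Assumption 1 holds and $V_{\rm eff}<\infty$. In the model that leaves the law of $X$, the sampling score and the outcome laws unrestricted, the semiparametric variance bound for $\tau_0$, on the scale $N^{1/2}$, is $V_{\rm eff}$.*

Lee et al. appeal to standard regularity conditions without listing them. Conditions 1–3 are our explicit version; Section S2 relates the two.

**Condition 2.** $\hat\beta\to\beta^*$ in probability. On a ball around $\beta^*$, each $\mu_a(x;\beta)$ is continuously differentiable in $\beta$, with gradient $\dot\mu_a$ satisfying $\|\dot\mu_a(x;\beta)\|\le L(x)$.

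Write $\mu_a^*=\mu_a(X;\beta^*)$ and $\tau^*=\mu_1^*-\mu_0^*$, and let
$$
R=H(Y-\mu_A^*),\qquad b=\tau-\tau^*,\qquad e=(1-\pi_A)(\mu_1-\mu_1^*)+\pi_A(\mu_0-\mu_0^*).
$$

**Condition 3.** $\delta(1+w)(|R|+|H|L)$ and $\tilde\delta d(|\tau|+|\tau^*|+L)$ have finite second moments.

**Assumption 3 (Outcome models).** $b$ is a linear combination of the components of $G$.

Assumption 3 holds when the outcome models are correct, that is, when $\mu_a^*=\mu_a$ for $a=0,1$. It also holds when $\tau$ is linear in $g$ (Assumption 5 of Lee et al.) and the working contrast $\tau^*$ is linear in $G$.

**Theorem 2 (Double robustness and local efficiency).** *Let Assumption 1 and Conditions 1–3 hold.*

*(i) If Assumption 2 or Assumption 3 holds, then $\hat\tau^{\rm ACW}\to\tau_0$ in probability.*

*(ii) If both hold and $\hat\beta-\beta^*=O_p(N^{-1/2})$, then*
$$
\hat\tau^{\rm ACW}-\tau_0=\mathbb P_N\big(\phi+\delta He/\pi_\delta\big)+o_p(N^{-1/2}),
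$$
*and $N^{1/2}(\hat\tau^{\rm ACW}-\tau_0)$ is asymptotically normal with mean zero and variance*
$$
V_{\rm eff}+E\left\{\frac{e^2}{\pi_\delta\,\pi_A(1-\pi_A)}\right\}. \tag{3}
$$
*In particular, if the outcome models are correct, then $e=0$ and $\hat\tau^{\rm ACW}$ attains $V_{\rm eff}$.*

Working models that are identically zero give $\hat\tau^{\rm CW}$ and $b=\tau$. Part (i) thus also contains Theorem 1 of Lee et al., the double robustness of $\hat\tau^{\rm CW}$.

### 4.2 Outcome fits that are not smooth

For efficiency, Lee et al. work with a Donsker condition. Theorem 2 does not need one, but Lemma 1 covers that formulation too. Let $\hat\mu_a$ be arbitrary fitted functions, let $\mu_a^*$ be fixed functions, and put
$$
D_a=\hat\mu_a-\mu_a^*,\qquad \hat\zeta=\tilde\delta d(D_1-D_0)-\delta wHD_A .
$$

**Proposition 1.** *Let Assumptions 1 and 2 and Conditions 1 and 3 hold, with $L=0$. Suppose that $\hat\zeta$ lies in a fixed Donsker class with probability tending to one, and that $\int\hat\zeta^2\,dP=o_p(1)$. Then the ACW estimator based on $\hat\mu_a$ is consistent. Under Assumption 3 it satisfies the conclusions of Theorem 2(ii).*

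### 4.3 Related works

The closest result preceding Lee et al. is that of Zhao and Percival (2017). They establish feasibility of entropy balancing by a convex hull argument and obtain its asymptotics by M-estimation. Large-sample theory for entropy adjustment goes back at least to Haberman (1984). Josey et al. (2021) and Chen et al. (2023) treat transported effects, and the latter obtain an excess variance term analogous to that in (3). Roma et al. (2026) analyze an augmented estimator under local regularity conditions on the calibration parameter.

The ingredients of our argument are known separately.

- The invariance of an entropy projection under loglinear changes of the reference measure is part of the geometry of Csiszár (1975).
- Our competitor is a linear calibration weight (Deville and Särndal, 1992), in the instrument form of Estevao and Särndal (2000).
- The ordering of the Hellinger, Kullback–Leibler and $\chi^2$ divergences is classical (Tsybakov, 2009, Section 2.4).
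- Comparing balancing weights with oracle weights, and conditioning on the design to handle the noise, appear for minimax linear weights in Hirshberg and Wager (2021).
- The derivative calculation in Theorem 1 follows Hahn (1998) and Lee et al. We add the check that the gradient lies in the tangent space.

Our contribution is to combine the first four into Lemmas 1 and 2, which replace the analysis of the dual problem.

## 5 Two Examples

These examples show that linearity of $\tau$ cannot replace a condition on the fitted models. Let $X$ be uniform on $\{-1,0,1\}$, with $G=(1,X)^\top$, $\pi_A=1/2$, $d=4$, and $Y(0)=Y(1)=X^2$. Then $\tau=0$ is linear and $V_{\rm eff}=0$. We fit each arm by least squares, so Conditions 1–3 hold.

*Efficiency.* Let $\pi_\delta=1/4$, which is loglinear, and regress on $G$ in each arm. Then $\mu_0^*=\mu_1^*=2/3$, so $b=0$ and $e=X^2-2/3$. The variance (3) equals $32/9$, which exceeds $V_{\rm eff}$.

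*Consistency.* Let $\pi_\delta(0)=1/8$ and $\pi_\delta(\pm1)=1/4$, and use the models $\beta_1X^2$ for $\mu_1$ and $\beta_0$ for $\mu_0$. Then $w$ is constant and $b=4/5-X^2$. Formula (S4) below gives $\hat\tau^{\rm ACW}\to-2/15\ne\tau_0$.

## 6 Discussion

We have derived the double robustness and local efficiency of the ACW estimator from a single bound on the weights. The dimension of $g$ is fixed, as in Theorem 3 of Lee et al. We do not treat their sieve extension.

The argument uses little about the OS design. It needs $\widetilde Pf\to Ef$ for integrable $f$, the rate $\widetilde PG-EG=O_p(N^{-1/2})$, and selection that is independent of the trial's treatments and outcomes given the covariates and trial membership. For any such design, Theorem 2(i) and the expansion (S5) below remain valid. Only the limit law of $\widetilde P(\tau-\tau_0)$ depends on the design.

It matters in Theorem 1 that $N$ is unknown. If $N$ were known, then $\mathbb P_N(\tilde\delta d)-1$ would be an observable statistic with mean zero. Subtracting a multiple of it would lower the variance whenever $E\{d(\tau-\tau_0)\}\neq0$.

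# Supplementary Material

Section S1 contains the proofs. The consistency and limit law of the ACW estimator use only Sections S1.1, S1.2 and S1.4. Section S2 discusses the regularity conditions.

## S1 Proofs

### S1.1 Proof of Lemma 1

**A feasible competitor.** Both $\widetilde PG$ and $QG$ equal $EG+O_p(N^{-1/2})$, by Condition 1 and the central limit theorem. The matrix $M=Q(GG^\top/\|G\|)$ converges in probability to $E(\pi_\delta wGG^\top/\|G\|)$, which is positive definite because $\pi_\delta w>0$. Hence
$$
c=M^{-1}(\widetilde PG-QG)=O_p(N^{-1/2}).
$$
Work on the event that $M$ is invertible and $\|c\|\le1$, whose probability tends to one. The weights
$$
p_i=r_i\big(1+c^\top G_i/\|G_i\|\big)
$$
are nonnegative and satisfy $\sum_ip_iG_i=QG+Mc=\widetilde PG$. So the feasible set of (2) is nonempty. It is also compact, and therefore $\hat q$ exists.

**The comparison.** Let $h(x)=x\log x-x+1$. Then
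$$
\sum_ir_ih(q_i/r_i)=\sum_iq_i\log q_i-\sum_iq_i(1+\log r_i)+\sum_ir_i .
$$
Since $1+\log r_i=1-\log N+\lambda^\top G_i$, the middle sum is the same for every feasible $q$. Thus $\hat q$ also minimizes the left side.

The bounds $2(1-x^{-1/2})\le\log x\le x-1$ give $(\sqrt x-1)^2\le h(x)\le(x-1)^2$ for $x\ge0$. Consequently
$$
\sum_i\big(\sqrt{\hat q_i}-\sqrt{r_i}\big)^2\le\sum_ir_ih(\hat q_i/r_i)\le\sum_ir_ih(p_i/r_i)\le\|c\|^2\sum_ir_i=O_p(N^{-1}).\qquad\blacksquare
$$

### S1.2 Proof of Lemma 2

For identically distributed $U_1,\dots,U_N$ with $E|U_1|<\infty$,
$$
\max_{j\le N}|U_j|=o_p(N), \tag{S1}
$$
because $NP(|U_1|>\varepsilon N)\to0$ for every $\varepsilon>0$.

Put $u_i=\sqrt{\hat q_i}-\sqrt{r_i}$, so that $\|u\|^2=O_p(N^{-1})$ and
$$
\widehat Qf-Qf=2\sum_i\sqrt{r_i}\,u_if_i+\sum_iu_i^2f_i. \tag{S2}
$$
The last sum is at most $\|u\|^2\max_i|f_i|$ in absolute value. This is $o_p(N^{-1/2})$, by (S1) applied to $\delta f^2$.

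(i) By Cauchy–Schwarz, $|\sum_i\sqrt{r_i}\,u_if_i|\le\|u\|\{Q(f^2)\}^{1/2}=O_p(N^{-1/2})$. The law of large numbers gives $Qf\to E(\delta wf)$.

(ii) Condition on all covariates and sample indicators. This fixes $r$ and $u$, and leaves the $f_i$ independent with mean zero and variance $\sigma_f^2(X_i)=E(f^2\mid X=X_i,\delta=1)$. The first sum in (S2) then has conditional mean zero and conditional variance
$$
\sum_iu_i^2r_i\sigma_f^2(X_i)\le\|u\|^2\max_i\frac{w(X_i)\sigma_f^2(X_i)}{N}=o_p(N^{-1}),
$$
by (S1) applied to $\delta w\sigma_f^2$. By Chebyshev's inequality that sum is $o_p(N^{-1/2})$. $\blacksquare$

### S1.3 Proof of Theorem 1

We use the following standard fact (van der Vaart, 1998, Section 25.3 and Theorem 25.20). Suppose that a mean-zero, square-integrable function is a gradient of the parameter, meaning that its inner product with each score is the corresponding derivative of the parameter. If it also lies in the closed linear span of the scores, then it is the efficient influence function. Its second moment is a lower bound for the asymptotic variance of regular estimators.

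Only sampled units are observed. Let $F$ be the law of $X$ and put $\rho=E(\delta+\tilde\delta)$. A sampled unit has law
$$
\rho^{-1}\,dF(x)\,\{\pi_\delta(x)\,p(a\mid x)\,dP(y\mid x,a)\}^{\delta}\,d(x)^{-\tilde\delta}.
$$
Write $E_{\rm obs}$ for expectation under this law.

For small $t\ge0$, multiply $dF$ by $1+ts(X)$, the outcome law by $1+tv(X,A,Y)$, and $\pi_\delta$ by $1-tk(X)$. Here $s,v,k$ are bounded, $Es=0$, and $E(v\mid X,A,\delta=1)=0$. We take $k\ge0$, which preserves $\pi_\delta+1/d\le1$. The score is
$$
S=s+\delta(v-k)-\text{constant}.
$$

**Gradient.** Along this path, $\mu_1-\mu_0$ becomes $\tau+tE(\xi v\mid X,\delta=1)$. The derivative of $\tau_0$ at $t=0$ is therefore
$$
E\{(\tau-\tau_0)s\}+E(\delta\xi v/\pi_\delta)=E(\phi S)=E_{\rm obs}(\rho\phi\,S).
$$
The first equality uses $E(\xi\mid X,\delta=1)=0$ and $E\phi=0$. Thus $\rho\phi$ is a gradient.

**Tangent space.** Up to additive constants, the span of the scores contains every $\delta v$. It also contains $k-\delta k$ for every bounded $k$, and this equals $\tilde\delta k$ on sampled units. Truncating $d(\tau-\tau_0)$, and truncating and conditionally recentering $\xi/\pi_\delta$, shows that $\rho\phi$ lies in the closed span.

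The bound on the scale $(n+m)^{1/2}$ is thus $E_{\rm obs}\{(\rho\phi)^2\}=\rho V_{\rm eff}$. Since $(n+m)/N\to\rho$, it is $V_{\rm eff}$ on the scale $N^{1/2}$. $\blacksquare$

### S1.4 Proof of Theorem 2

Condition 3 justifies each use of Lemma 2 below. By the law of large numbers, $\widetilde Pf\to Ef$ for integrable $f(X)$. By (1), $E(R\mid X,\delta=1)=b$.

**Step 1: replacing $\hat\beta$ by $\beta^*$.** With probability tending to one, the mean value theorem gives
$$
T(\hat\beta)-T(\beta^*)=\nabla T(\bar\beta)^\top(\hat\beta-\beta^*),\qquad \nabla T=\widetilde P(\dot\mu_1-\dot\mu_0)-\widehat Q(H\dot\mu_A), \tag{S3}
$$
for some $\bar\beta$ between $\hat\beta$ and $\beta^*$. We have $\|\nabla T(\bar\beta)\|\le2\widetilde PL+\widehat Q(|H|L)=O_p(1)$, so the difference is $o_p(1)$.

Under Assumption 2 we have $\pi_\delta w=1$. Lemma 2(i) and (1) then give $\nabla T(\beta^*)\to0$ in probability. For small $\varepsilon>0$, let
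$$
\omega_\varepsilon(x)=\max_a\sup_{\|\beta-\beta^*\|\le\varepsilon}\|\dot\mu_a(x;\beta)-\dot\mu_a(x;\beta^*)\|\le2L(x).
$$
With probability tending to one,
$$
\|\nabla T(\bar\beta)-\nabla T(\beta^*)\|\le2\widetilde P\omega_\varepsilon+\widehat Q(|H|\omega_\varepsilon).
$$
The right side converges in probability to $4E\omega_\varepsilon$, because $E(|H|\mid X,\delta=1)=2$. This limit tends to zero with $\varepsilon$ by dominated convergence. Hence $\nabla T(\bar\beta)=o_p(1)$, and in case (ii) the difference (S3) is $o_p(N^{-1/2})$.

**Step 2: double robustness.** By Lemma 2(i),
$$
T(\beta^*)=\widehat QR+\widetilde P\tau^*\ \longrightarrow\ \tau_0+E(\delta wb)-E(b) \tag{S4}
$$
in probability. The last two terms cancel under Assumption 2, because $\pi_\delta w=1$. They cancel under Assumption 3, because $E(\delta wG)=E(G)$. This proves (i).

**Step 3: local efficiency.** Under Assumption 3, the constraint in (2) gives $\widehat Qb=\widetilde Pb$ exactly whenever (2) is feasible. Then
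$$
T(\beta^*)-\tau_0=\widehat Q(R-b)+\widetilde P(\tau-\tau_0).
$$
The function $R-b$ is conditionally centered, and its conditional second moment is at most that of $R$. Lemma 2(ii) and Step 1 yield
$$
\hat\tau^{\rm ACW}-\tau_0=\mathbb P_N\{\delta(R-b)/\pi_\delta\}+\widetilde P(\tau-\tau_0)+o_p(N^{-1/2}). \tag{S5}
$$
Since $\mathbb P_N(\tilde\delta d)\to1$, the second term equals $\mathbb P_N\{\tilde\delta d(\tau-\tau_0)\}+o_p(N^{-1/2})$. Checking $A=0$ and $A=1$ separately shows that $R-b=\xi+He$. This gives the stated expansion.

Finally, $\delta He/\pi_\delta$ is orthogonal to $\phi$, because $\delta\tilde\delta=0$ and $E(\xi\mid X,A,\delta=1)=0$. Also $E(H^2\mid X,\delta=1)=1/\{\pi_A(1-\pi_A)\}$. The central limit theorem gives (3). $\blacksquare$

### S1.5 Proof of Proposition 1

Only Step 1 changes. By (1), $\int\hat\zeta\,dP=0$, so we may restrict the Donsker class to its mean-zero members. We use two standard facts.

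- A random member of a Donsker class that tends to zero in $L_2(P)$ in probability has centered sample mean $o_p(N^{-1/2})$ (van der Vaart, 1998, Lemma 19.24).
- The squares of a Donsker class with uniformly bounded means obey a uniform weak law of large numbers (van der Vaart and Wellner, 1996, Lemma 2.10.14).

They give $\mathbb P_N\hat\zeta=o_p(N^{-1/2})$ and $\mathbb P_N\hat\zeta^2=o_p(1)$.

Replacing $\mu_a^*$ by $\hat\mu_a$ changes the estimator by
$$
\mathbb P_N\hat\zeta+\left\{\frac1{\mathbb P_N(\tilde\delta d)}-1\right\}\mathbb P_N\{\tilde\delta d(D_1-D_0)\}-(\widehat Q-Q)(HD_A).
$$
The second term is $O_p(N^{-1/2})(\mathbb P_N\hat\zeta^2)^{1/2}$ by Cauchy–Schwarz. For the third, $w\ge1$ gives $r_i\ge1/N$, and hence
$$
|\hat q_i-r_i|\le(2+N^{1/2}\|u\|)\sqrt{r_i}\,|u_i|,\qquad Q(H^2D_A^2)\le\mathbb P_N\hat\zeta^2 .
$$
So the third term obeys the same bound, and the total change is $o_p(N^{-1/2})$. Steps 2 and 3 now apply unchanged. $\blacksquare$

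## S2 The Regularity Conditions

The proof in Lee et al. assumes that the nuisance estimators have probability limits, and it uses the population balancing equation at those limits. That is the equation in Condition 1. It also uses root-$n$ rates for sample averages and fitted parameters, together with the usual smoothness and moment conditions of M-estimation. These correspond to our moment conditions, to Condition 2, and to the rate in Theorem 2(ii). We assume nothing about an estimated multiplier, and we need moments at the single value $\lambda$ only. The factor $1+w$ in Condition 3 can be replaced by $w$ whenever $w$ is bounded away from zero, as it is under Assumption 2.

The function $w$ is unique. Two solutions $w,w'$ satisfy $E\{\delta(w-w')(\log w-\log w')\}=0$, which forces $w=w'$ almost surely.

It exists whenever $E\|g\|<\infty$ and $g$ has all exponential moments in the RCT, for example when $g$ is bounded or Gaussian there. In that case
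$$
K(\theta)=E\big[\delta\exp\{\theta^\top(g-Eg)\}\big]
$$
is smooth and convex. For $\theta\ne0$, the variable $\theta^\top(g-Eg)$ has mean zero and does not vanish almost surely. Since $\pi_\delta>0$, it is positive with positive probability in the RCT. So $K$ tends to infinity along every ray and has a minimizer $\theta^*$. The equation $\nabla K(\theta^*)=0$ shows that $w=\exp\{\theta^{*\top}(g-Eg)\}/K(\theta^*)$ satisfies $E(\delta wG)=E(G)$.
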